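# Exact Recovery of Chains of Variable Memory under Weak Contamination by an Arbitrary Independent Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a non-null chain with a finite context tree. At each instant, independently and with probability $\varepsilon$, its symbol is replaced by that of a second process, about which we assume only that it is independent of the chain and of the coins. We treat every binary chain that is not i.i.d. and, on larger alphabets, almost every choice of transition probabilities on each nontrivial finite tree. We prove that there is a positive threshold, depending on the chain, below which the contaminated law determines the transition probabilities and $\varepsilon$ exactly, among chains of no greater order and noise levels below the threshold. Given a bound $\bar\varepsilon\ge\varepsilon$ below the threshold, an estimator recovers the tree from a sample of large size $n$ and estimates the probabilities with error $n^{-1/2+c/\log(1/\bar\varepsilon)}$. For weakly correlated symmetric binary chains, a loss of this order in the exponent is unavoidable.

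## 1 Introduction

This paper addresses a question suggested by the work of Garcia and Moreira (2013): when a chain of variable memory is contaminated by a second process of unknown law, can its transition probabilities be recovered exactly? We answer positively for non-null chains with finite trees and small contamination, under a nondegeneracy condition which, on the binary alphabet, excludes only i.i.d. sequences.

In a chain of variable memory, the law of the next symbol depends on a suffix of the past whose length varies with the past. These chains go back to Rissanen (1983), and their statistical theory to Bühlmann and Wyner (1999). Collet, Galves and Leonardi (2008) showed that the truncated context tree can still be estimated when symbols are flipped with small probability. Garcia and Moreira (2013) obtained the same conclusion for *process contamination*, in which another chain is observed in place of the original one with probability $\varepsilon$. Both papers control the transition probabilities up to an error of order $\varepsilon$. Consistent estimation has been studied when the noise is memoryless and belongs to a parametric family, by Dumont (2014) and by Duarte, Ndreca and Prates (2017).

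With an unknown contaminant, one might expect the error to be intrinsic. This is so for independent observations, where the model is that of Huber (1964). Moreover, on every finite window the contaminant alone has as many free parameters as the observed law.

Our results show that memory removes this error when $\varepsilon$ is below a threshold depending only on the original chain. The contaminant need not be stationary, mixing or non-null, and it may be any deterministic sequence. Roughly, the contaminant enters a correlation among $j$ instants with weight $\varepsilon^j$, while a change in the transition probabilities affects some such correlation with weight $c^j$, where $c>0$ does not depend on $\varepsilon$. The main work is to prove that no contaminant can cancel this effect.

Section 2 contains the definitions. Section 3 describes the contamination regime and states the results, which are proved in Section 4. Section 5 compares them with earlier work.

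## 2 Definitions

Let $\mathcal A=\{0,\ldots,N-1\}$, with $N\ge2$. The length of a string $\omega$ is $l(\omega)$, and strings describing the past are written with the most recent symbol on the right. For any process $\mathbf Z=\{Z_t,\ t\in\mathbb Z\}$ on $\mathcal A$, put $\mu_Z(\omega)=\mathbb P(Z_1\ldots Z_{l(\omega)}=\omega)$. For two processes, put
$$d_m(\mathbf Z,\mathbf Z')=\max_{l(\omega)\le m}|\mu_Z(\omega)-\mu_{Z'}(\omega)|.$$

A *chain of order at most $k$* is a stationary Markov chain $\mathbf X$ with transition probabilities $p_X(a|\omega)$, where $a\in\mathcal A$ and $\omega\in\mathcal A^k$. We compare such kernels in the maximum norm $\|\cdot\|$. The chain is *non-null* if all its transition probabilities are positive.

**Definition 2.1.** For a non-null chain, the *context* of $\omega\in\mathcal A^k$ is the shortest suffix $u$ of $\omega$, possibly $\omega$ itself, such that $p_X(\cdot|\omega')$ is the same for all $\omega'\in\mathcal A^k$ ending in $u$. The set of contexts is the *context tree* $\mathcal T_X$. Its *depth* is the length of a longest context.

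**Definition 2.2.** A non-null chain whose tree has finite depth $k\ge1$ is *nondegenerate* if, for some $w\in\mathcal A^{k-1}$, the $N\times N$ matrix
$$\Theta(b,a)=p_X(a|bw)$$
is invertible.

A $2\times2$ stochastic matrix with distinct rows is invertible. Hence a non-null binary chain with a finite tree is nondegenerate exactly when it is not i.i.d. On any alphabet, if $w$ is the parent of a deepest context, the rows of $\Theta$ are free parameters of the model. So Lebesgue almost every choice of probabilities on a given tree of depth $k\geq1$ is nondegenerate.

## 3 Contamination Regime and Results

Let $\mathbf X$ be a chain, let $\mathbf Y$ be any process on $\mathcal A$, and let $\boldsymbol\xi$ be an i.i.d. Bernoulli sequence with $\mathbb P(\xi_t=0)=\varepsilon$. We assume that the three are independent. The contaminated process is
$$Z_t=\begin{cases}X_t,&\text{if }\xi_t=1,\\ Y_t,&\text{if }\xi_t=0,\end{cases}$$
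and we write $\mathbf Z=\mathbf X*_\varepsilon\mathbf Y$. The choice $\mathbf Y\equiv0$ gives zero inflated contamination. On the binary alphabet, fair coins for $\mathbf Y$ give independent flips with probability $\varepsilon/2$.

### 3.1 Identification

**Theorem 3.1.** *Let $\mathbf X$ be nondegenerate, of depth $k$. There exist an integer $A$ and constants $C>1$ and $\varepsilon_0\in(0,C^{-3}]$, depending only on $\mathbf X$, with the following property. Let $0\le\varepsilon,\varepsilon'\le\bar\varepsilon\le\varepsilon_0$, let $\mathbf X'$ be any chain of order at most $k$, and let $\mathbf Y,\mathbf Y'$ be any processes. Then, for every $j\ge1$,*
$$\|p_{X'}-p_X\|+|\varepsilon'-\varepsilon|\le C^j\left[\bar\varepsilon^{\,j}+d_{Aj}(\mathbf X*_\varepsilon\mathbf Y,\ \mathbf X'*_{\varepsilon'}\mathbf Y')\right].$$

**Corollary 3.2.** *Under the same assumptions, if $\mathbf X*_\varepsilon\mathbf Y$ and $\mathbf X'*_{\varepsilon'}\mathbf Y'$ have the same law, then $p_{X'}=p_X$ and $\varepsilon'=\varepsilon$. If also $\varepsilon>0$, then $\mathbf Y'$ and $\mathbf Y$ have the same law.*

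### 3.2 Estimation

The estimator requires a bound $\bar\varepsilon$ on the noise, but no bound on the depth. Given $Z_1,\ldots,Z_n$, put $m=\lceil\log^2n\rceil$ and $t_n=n^{-1/2}\log^4n$. For $l(\omega)\le m$, put
$$\hat\mu_n(\omega)=\frac1{n-m+1}\sum_{t=0}^{n-m}\mathbf 1\{Z_{t+1}\ldots Z_{t+l(\omega)}=\omega\}.$$

**Definition 3.3.** A triple $(\mathbf X',\varepsilon',\mathbf Y')$ *fits* the sample if $\varepsilon'\le\bar\varepsilon$ and $\mathbf Z'=\mathbf X'*_{\varepsilon'}\mathbf Y'$ satisfies $|\mu_{Z'}(\omega)-\hat\mu_n(\omega)|\le t_n$ whenever $l(\omega)\le m$. Choose a fitting triple whose chain has the least order, or any triple if none fits. Denote its kernel, noise level and contaminant by $\hat p_n$, $\hat\varepsilon_n$ and $\hat{\mathbf Y}_n$. Obtain $\hat{\mathcal T}_n$ from $\hat p_n$ as in Definition 2.1, replacing equality of probabilities by agreement within $1/\log n$.

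**Theorem 3.4.** *Let $\mathbf X$ be nondegenerate, let $C$ and $\varepsilon_0$ be as in Theorem 3.1, and let $0<\bar\varepsilon\le\varepsilon_0$. There exists $n_0=n_0(\mathbf X,\bar\varepsilon)$ such that, for all $n\ge n_0$, all $\varepsilon\le\bar\varepsilon$ and all $\mathbf Y$, with probability at least $1-n^{-2}$,*
$$\hat{\mathcal T}_n=\mathcal T_X\qquad\text{and}\qquad\|\hat p_n-p_X\|+|\hat\varepsilon_n-\varepsilon|\le n^{-\frac12+\frac{\log C}{\log(1/\bar\varepsilon)}}.$$
*If $\varepsilon>0$ and $\mathbf Y$ is stationary and ergodic, then also $\mu_{\hat Y_n}(\omega)\to\mu_Y(\omega)$ almost surely, for every $\omega$.*

In general, the loss in the exponent has the correct order. Let $\mathbf X^\lambda$ be the symmetric binary Markov chain that repeats its last symbol with probability $(1+\lambda)/2$.

**Theorem 3.5.** *There is an absolute constant $\lambda_0>0$ with the following property. Fix $\varepsilon\in(0,1/2]$, and let $\hat\lambda_n$ be any estimators based on $n$ symbols of $\mathbf X^\lambda*_\varepsilon\mathbf Y$. They may use the value of $\varepsilon$. Then, for almost every $\lambda\in(-\lambda_0,\lambda_0)$,*
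$$\limsup_{n\to\infty}\ \sup_{\mathbf Y}\ \mathbb P\left(|\hat\lambda_n-\lambda|>n^{-\frac12+\frac1{6\log(1/\varepsilon)}}\right)\ge\frac12 .$$

The last result shows that memory is necessary, that the threshold must depend on the chain, and that memory alone does not suffice on four letters.

**Proposition 3.6.** *Fix $\varepsilon\in(0,1)$. In each of the following cases there exist a chain $\mathbf X'$, of no greater order than $\mathbf X$ and with a different law, and processes $\mathbf Y,\mathbf Y'$, such that $\mathbf X*_\varepsilon\mathbf Y$ and $\mathbf X'*_\varepsilon\mathbf Y'$ have the same law.*

1. *$\mathbf X$ is non-null and i.i.d.*
2. *$\mathbf X=\mathbf X^\lambda$, where $\lambda\neq0$ is small enough in terms of $\varepsilon$.*
3. *$N=4$ and $p_X(a|b)=(1+\beta f(b)g(a))/4$, where $f=(1,-1,0,0)$, $g=(0,0,1,-1)$ and $0<|\beta|<1$.*

## 4 Proofs

### 4.1 Proof of Theorem 3.1

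We introduce some notation and then establish six lemmas. The positive constants $c$ and $C$ may change from line to line. They depend only on $\mathbf X$ and on the auxiliary objects fixed in each proof, never on a contaminant or a noise level.

**Generating series.** Take commuting variables $s_{t,a}$, for $t\in\mathbb Z$ and $a\in\mathcal A\setminus\{0\}$, subject to $s_{t,a}s_{t,b}=0$ for all $a,b$. Put $s_{t,0}=0$. A monomial $T$ has at most one variable at each site $t$. We write $|T|$ for its degree and identify its divisors with the subsets of its sites.

The coefficient of $T$ in a formal series $H$ is $H[T]$. The series is invertible when its constant term $H[\emptyset]$ is invertible. To *restrict* a series to a set of sites is to set all other variables to zero. Restriction is a ring homomorphism.

For any process $\mathbf Y$, let $F_Y(s)=\mathbb E\prod_t(1+s_{t,Y_t})$. On a finite set of sites, this formula identifies signed measures with series. Since
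$$1+(1-\varepsilon)s_{t,x}+\varepsilon s_{t,y}=(1+(1-\varepsilon)s_{t,x})(1+\varepsilon s_{t,y}),$$
the process $\mathbf Z=\mathbf X*_\varepsilon\mathbf Y$ satisfies
$$F_Z(s)=F_X((1-\varepsilon)s)\,F_Y(\varepsilon s).\tag{4.1}$$

Let $\mathcal V$ be the Euclidean space of pairs $v=(q,\rho)$, where $\rho\in\mathbb R$ and $q(a|\omega)$ is a real array with $\sum_aq(a|\omega)=0$ for each $\omega\in\mathcal A^k$. For small $v$, let $F_v$ be the series of the chain with kernel $p_X+q$, evaluated at $(1+\rho)s$. We omit the subscript when $v=0$, and a dot denotes the derivative at $0$ in the direction $v$. Define
$$K_v=\dot F/F.$$
This series is linear in $v$, is translation invariant and has no constant term.

Let $M_{v,a}$ be the matrix on $\mathcal A^k$ whose $(\omega,\omega')$ entry is $(p_X+q)(a|\omega)$ if $\omega'$ consists of the last $k$ symbols of $\omega a$, and is zero otherwise. Let $P_v=\sum_aM_{v,a}$, with stationary row vector $\pi_v$. On the sites $[1,m]$,
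$$F_v=\pi_v\mathbf M_{v,1}\cdots\mathbf M_{v,m}\mathbf 1,\qquad\mathbf M_{v,t}=P_v+(1+\rho)\sum_as_{t,a}M_{v,a}.\tag{4.2}$$

**Lemma 4.1.** *On $[1,m]$, the coefficients of $1/F$ are bounded by $C^m$ and those of $K_v$ by $C^m|v|$. If $|v|\le1/C$, those of $F_v-F-\dot F$ are bounded by $C^m|v|^2$.*

*Proof.* By (4.2), the coefficients of $F_v$ are holomorphic and bounded by $C^m$ in a fixed complex ball. Cauchy's estimates bound $\dot F$ and the remainder. A coefficient of a product on $[1,m]$ is a sum of at most $2^m$ products of coefficients, so it remains to bound $1/F$.

Choose a norm in which $P$ strictly contracts $\ker\pi$. Replace the variables by complex numbers of modulus at most a small constant $c$. Then $\mathbf M_t$ maps each vector $\mathbf 1+b$, with $b\in\ker\pi$ and $\|b\|\le1$, to a vector $z(\mathbf 1+b')$, with $b'$ of the same kind and $|z|\ge1/2$. Thus the polynomial (4.2) at $v=0$ has modulus at least $2^{-m}$ on this polydisc. The coefficients of $1/F$ are among the Taylor coefficients of its reciprocal, and so are at most $(2/c)^m$. ∎

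The next lemma is the only place where $\Theta$ is used.

**Lemma 4.2.** *If $v\ne0$, the monomials with $K_v[T]\ne0$ have unbounded diameter.*

*Proof.* Suppose the diameters are bounded. Let $R$ be the largest, with $R=0$ if $K_v=0$. Let $\mu$ be the law of $\mathbf X$ on $\Lambda=[-k,R+k]$.

On signed measures, multiplication by $s_{t,a}$ sums out coordinate $t$ and replaces it by $\delta_a-\delta_0$. Differentiating the dilation at site $t$ sends $\mu$ to $\mu(x)-\mathbf 1\{x_t=0\}\mu(x_{\Lambda\setminus t})$. Hence the equation $K_vF=\dot F$ reads
$$\sum_{\emptyset\ne S\subseteq\Lambda}f_S(x_S)\frac{\mu(x_{\Lambda\setminus S})}{\mu(x)}=\frac{\dot\mu(x)}{\mu(x)}+\rho|\Lambda|.\tag{4.3}$$
Here $\dot\mu$ is the derivative in the direction $q$. The function $f_S$ is the signed measure of the part of $K_v$ whose set of sites is exactly $S$, plus $\rho\delta_0$ when $|S|=1$. If $|S|\ge2$, then $f_S$ sums to zero in each coordinate. If $|S|=1$, its sum is $\rho$.

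Take $x=b\,w\,z\,w\,b'$, where $w$ is as in Definition 2.2, $b,b'\in\mathcal A$, and $z$ occupies $[0,R]$. Then
$$\mu(x)=\mu_X(bw)\,\Theta(b,z_0)\,\psi(z)\,\Theta(z_R,b'),\qquad\psi>0.$$
The right side of (4.3) is a function of $b$ plus a function of $b'$. On the left, terms with $\min S>0$ do not depend on $b$, and terms with $\max S<R$ do not depend on $b'$. The remaining nonzero terms have $\min S=0$ and $\max S=R$. Their sum is
$$\frac{(\Theta E_z\Theta)(b,b')}{\Theta(b,z_0)\psi(z)\Theta(z_R,b')},$$
where, summing over these sets $S$,
$$E_z(a,a')=\sum_Sf_S(z_S)\sum_{y:\ y=z\text{ off }S}\psi(y)\mathbf 1\{y_0=a,\ y_R=a'\}.$$
This sum must also be a function of $b$ plus a function of $b'$. Clear the denominator and multiply by $\Theta^{-1}$ on both sides. We obtain
$$E_z(a,a')=0\quad\text{whenever }a\ne z_0\text{ and }a'\ne z_R.\tag{4.4}$$

Suppose $R\ge1$, and fix $a,a'$. The function $z\mapsto E_z(a,a')$ sums to zero in $z_0$ and in $z_R$, so (4.4) forces it to vanish everywhere. Its series is the product of two factors. The first is the part of $K_v$ with extreme sites $0$ and $R$. The second is the series of the nonzero positive measure $\psi(y)\mathbf 1\{y_0=a,y_R=a'\}$, which is invertible. So the first factor is zero, contradicting the choice of $R$.

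Thus $R=0$ and $E_z=f_{\{0\}}(z)\operatorname{diag}(\psi)$. By (4.4), $f_{\{0\}}=0$. Summing gives $\rho=0$, and then $K_v=0$. Therefore $\dot\mu=0$. The kernel is a ratio of marginals of $\mu$, so $q=0$, contradicting $v\neq0$. ∎

**Blocks.** Let $\Pi$ be the spectral projection of $P$ associated with its nonzero eigenvalues, let $r$ be its rank, and let $\Pi_v$ be its analytic continuation as a spectral projection of $P_v$. Put $L=2N^k$. Then
$$P_v^L(I-\Pi_v)=\big(P_v^{N^k}(I-\Pi_v)\big)^2=O(|v|^2).$$
Choose an analytic basis of the range of $\Pi_v$, with first vector $\mathbf 1$ and the others in $\ker\pi_v$. Let $U_v$ have these columns, and define $U_v^-$ by $U_vU_v^-=\Pi_v$. If $e$ is the first basis vector of $\mathbb R^r$, then $U_v^-U_v=I$, $U_ve=\mathbf 1$ and $e^\top U_v^-=\pi_v$.

For a given $m$, consider successive *blocks* of $m$ sites, separated by gaps of $L$ sites. Define the $r\times r$ matrix of series
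$$W_v=U_v^-\mathbf M_{v,1}\cdots\mathbf M_{v,m}P_v^LU_v.$$
A further subscript $i$ denotes the copy of a series on block $i$. The constant term $W_v[\emptyset]$ is invertible, has $1$ as a simple eigenvalue, and fixes $e$ on the right and $e^\top$ on the left. Restricted to $n$ successive blocks,
$$F_v=e^\top W_{v,1}\cdots W_{v,n}\,e+O(|v|^2).\tag{4.5}$$
We use (4.5) only for its value and first derivative at $v=0$. Below, $W_i$ means the copy of $W$ on block $i$, and linear functionals are applied to matrices entry by entry.

**Lemma 4.3.** *For every sufficiently large $m$, there is a linear functional $\phi$ on the series in the sites $[1,m]$ such that $\phi(1)=1$ and*
$$\phi(WBW^{-1})=\phi(W^{-1}BW)=0$$
*for every real $r\times r$ matrix $B$ of trace zero.*

*Proof.* We may assume $r\ge2$. Let $\tilde W$ be the matrix $W$ for blocks of length $2k$. We first show that its coefficients span all $r\times r$ matrices.

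The coefficients of $\mathbf M_1\cdots\mathbf M_{2k}$ have the same span as the products $M_{x_1}\cdots M_{x_{2k}}$. For $x=\omega\omega'$, with $\omega,\omega'\in\mathcal A^k$, this product is $P^k(\omega,\omega')P^kE_{\omega\omega'}$, where $E_{\omega\omega'}$ is a matrix unit. All entries of $P^k$ are positive, and $U^-P^k$ and $P^LU$ have rank $r$. The claim follows.

Write $\tilde W=\exp(H)Q$, where $Q=\tilde W[\emptyset]$ and $H[\emptyset]=0$. The logarithms and exponentials here are finite sums. Let $\mathfrak g$ be the real Lie algebra generated by the matrices $Q^iH[T]Q^{-i}$, for all $T$ and all $i\in\mathbb Z$. The unital associative algebra generated by $\mathfrak g$ contains the coefficients of $\tilde WQ^{-1}$, so it contains every matrix. Hence $\mathbb R^r$ is a simple $\mathfrak g$-module, and only scalar matrices commute with $\mathfrak g$.

By Chevalley's theorem, in characteristic zero the tensor product of two finite-dimensional semisimple representations of a Lie algebra is semisimple (Bourbaki, 1989, Chapter I, §6.5). Thus the space $\mathfrak{sl}_r$ of traceless matrices is a semisimple $\mathfrak g$-module with no nonzero invariant vector. Let $\mathcal B$ be the span of the nonempty products of elements of $\operatorname{ad}\mathfrak g$ on this space. It is an ideal of the semisimple algebra $\mathcal B+\mathbb R\,\mathrm{id}$, so it has a unit $z$. The range of $\mathrm{id}-z$ consists of invariant vectors. Hence $\mathrm{id}=z\in\mathcal B$.

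Let $\mathcal D_i$ be the span of the nonconstant coefficients of $\exp(\operatorname{ad}Q^iHQ^{-i})$, acting on $\mathfrak{sl}_r$, and let $\mathcal D=\sum_i\mathcal D_i$. By the Cayley–Hamilton theorem, any $r^4$ consecutive spaces $\mathcal D_i$ span $\mathcal D$. The logarithmic series shows that $\mathcal B$ lies in the span of nonempty products of elements of $\mathcal D$. Expand the successive factors of each product in successive runs of $r^4$ indices. We find that, for some $n$, the identity is a linear combination of nonconstant coefficients of
$$\Omega=\exp(\operatorname{ad}H_1)\exp(\operatorname{ad}QH_2Q^{-1})\cdots\exp(\operatorname{ad}Q^{n-1}H_nQ^{1-n}).$$
Write $\mathrm{id}=\sum_{T\ne\emptyset}c_T\Omega[T]$, and put $\phi(h)=h[\emptyset]-\sum_{T\neq\emptyset}c_Th[T]$. Then $\phi(1)=1$ and $\phi(\Omega)=0$.

If $m\ge n(2k+L)$, the map $B\mapsto WBW^{-1}$, restricted to these $n$ short blocks, is $\Omega$ composed with conjugation by $W[\emptyset]$. This proves the first identity. The second follows by taking adjoints for the nondegenerate form $\operatorname{tr}(BB')$ on $\mathfrak{sl}_r$. ∎

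**Controlled functionals.** For $\eta\le1$, an *$\eta$-noise* is a series $G=F_Y(\eta's)$, where $\mathbf Y$ is any process and $0\le\eta'\le\eta$. Thus $G[\emptyset]=1$ and $|G[T]|\le\eta^{|T|}$. Put
$$\|H\|_{j,m}=\max\{|H[T]|:\ T\text{ has its sites in }[1,m],\ |T|\ge j\}.$$
A linear functional $\ell$ on $\mathcal V$ is *controlled* if there exist $A,C$ and $\eta_0>0$ such that
$$|\ell(v)|\le C^j\left(\eta^j|v|+\|K_vG\|_{j,Aj}\right)\tag{4.6}$$
for all $v$, all $j\ge1$, all $\eta\le\eta_0$ and all $\eta$-noises $G$. Controlled functionals form a vector space. Let $\mathcal V_*$ be their common kernel. The distance from $v$ to $\mathcal V_*$ then satisfies a bound of the form (4.6). Our aim is to prove that $\mathcal V_*=\{0\}$.

**Lemma 4.4.** *Let $v\in\mathcal V_*$ and let $m$ be as in Lemma 4.3. Restricted to any finite run of blocks,*
$$K_v=\sum_ih_i,\qquad\text{where }h=r^{-1}\operatorname{tr}(W^{-1}\dot W).\tag{4.7}$$

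*Proof.* Let $^\circ$ denote the traceless part of a matrix. For any $v\in\mathcal V$, put
$$B=\phi(W^{-1}\dot W)^\circ,\qquad B'=\phi(\dot WW^{-1})^\circ,\qquad Jv=W^{-1}BW+(W^{-1}\dot W)^\circ+B'.$$
We show that (4.7) holds on $\ker J$, and then that $\mathcal V_*\subseteq\ker J$.

*Step 1.* Suppose $Jv=0$. Applying $\phi$ gives $B+B'=0$, so
$$\dot W=hW+WB-BW.$$
Take constant terms, and use $\dot W[\emptyset]e=0$ and $e^\top\dot W[\emptyset]=0$. First $h[\emptyset]=0$. Next, $Be$ and $e^\top B$ are fixed by $W[\emptyset]$, so $Be=\beta e$ and $e^\top B=\beta e^\top$ for one scalar $\beta$. When we differentiate (4.5), the commutators telescope and the two boundary terms cancel. Thus $\dot F=F\sum_ih_i$, which is (4.7).

*Step 2.* Take $2n+1$ successive blocks starting at site $1$, with $n\ge2$, and number them $-n,\ldots,n$. For a series $H$, define $\Gamma(H)$ as follows. Restrict $FH$ to the blocks and multiply it by
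$$W_0^{-1}W_{-1}^{-1}\cdots W_{-n}^{-1}\;ee^\top\;W_n^{-1}\cdots W_1^{-1}.$$
Then apply $\phi$ on every block except block $0$, and take the traceless part. The linear map $\Gamma$ has norm at most $C^n$ for the maximum norm on coefficients.

Let $g=\prod_ig_i$, where $g_i$ is any series on block $i$. By (4.5), the same operations applied to $F_vg$ in place of $FH$ give
$$(g_0W^{-1}B_v^-W_vB_v^+)^\circ+O(|v|^2).\tag{4.8}$$
Here
$$B_v^-=\mathcal L_{-1}\cdots\mathcal L_{-n}(ee^\top),\qquad B_v^+=\mathcal L_1\cdots\mathcal L_n(ee^\top),$$
and
$$\mathcal L_i(D)=\phi(g_iW^{-1}DW_v)\ \ (i<0),\qquad\mathcal L_i(D)=\phi(g_iW_vDW^{-1})\ \ (i>0).$$
The value of (4.8) at $v=0$ is $\Gamma(g)$, and its derivative is $\Gamma(K_vg)$.

At $v=0$, each $\mathcal L_i$ preserves the traceless matrices and sends $I$ to $\phi(g_i)I$. If $g_i=1$, it annihilates the traceless matrices. A monomial $g$ of degree less than $n$ has such a block on each side of block $0$. Then $B^-$ and $B^+$ are scalar, and $\Gamma(g)=0$. Consequently:
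$$\Gamma(H)\text{ depends only on the coefficients of }H\text{ of degree at least }n.\tag{4.9}$$

*Step 3.* Now let $g=\prod_t(1+\eta's_{t,y_t})$ for a fixed sequence $y$, with $0\le\eta'\le\eta$ and $\eta$ small. All estimates in this step are uniform in $n$ and $y$. We have $g_i=1+O(\eta)$ and $\phi(g_i)\ge1/2$. Divide each $\mathcal L_i$ by $\phi(g_i)$, and keep the notation $B_v^\pm$ for the normalized matrices.

At $v=0$, the normalized maps fix $I$ and have norm at most $C\eta$ on traceless matrices. Hence
$$B^\pm=r^{-1}I+O((C\eta)^n).$$
The derivative $\dot B^-$ is a sum of $n$ terms, one for each differentiated map. The term for $\mathcal L_{-i}$ has scalar part $O(|v|)$ and traceless part $O((C\eta)^{i-1}|v|)$. The term for $\mathcal L_{-1}$ is $r^{-1}\phi(W^{-1}\dot W)+O(\eta|v|)$. The same argument applies on the right, so
$$\dot B^-=a^-I+r^{-1}B+O(\eta|v|),\qquad\dot B^+=a^+I+r^{-1}B'+O(\eta|v|),$$
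with $a^\pm=O(n|v|)$. The scalars $a^\pm$ contribute only $O(n(C\eta)^n|v|)=O(\eta|v|)$ to the traceless part in (4.8). Therefore
$$\Gamma(K_vg)=c(g)\left(r^{-2}Jv+O(\eta|v|)\right),\qquad c(g)=\prod_{i\ne0}\phi(g_i)\ge4^{-n}.$$
An $\eta$-noise $G$ is an average of such products $g$. The weights $c(g)$ are positive, so the main terms cannot cancel. For $\eta$ small, independently of $n$, we obtain
$$|\Gamma(K_vG)|\ge c\,4^{-n}|v|\qquad\text{for all }v\perp\ker J.\tag{4.10}$$

*Step 4.* Write $v=v_1+v_2$, with $v_1\in\ker J$ and $v_2\perp\ker J$, and take $n=j+m$. By (4.9),
$$|\Gamma(K_vG)|\le C^j\|K_vG\|_{j,Aj}$$
for a suitable $A$. By Step 1, $K_{v_1}$ has degree at most $m$ on the blocks. Hence (4.9) also gives $|\Gamma(K_{v_1}G)|\le C^j\eta^j|v|$. Applying (4.10) to $v_2$ bounds $|v_2|$ as in (4.6). Every functional vanishing on $\ker J$ is therefore controlled, and $\mathcal V_*\subseteq\ker J$. ∎

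It remains to exclude perturbations that are invisible across long gaps. This case needs a separate argument: for example, when $r=1$, the map $J$ is zero. Identify a string $\omega$ with the monomial $\prod_{t:\,\omega_t\ne0}s_{t,\omega_t}$. Let $\mathcal S$ be the set of strings containing a nonzero symbol.

**Lemma 4.5.** *If $v\in\mathcal V_*$, then $K_v[\alpha0^L\beta]=0$ for all $\alpha,\beta\in\mathcal S$, and the matrix $(K_v[\alpha\beta])_{\alpha,\beta\in\mathcal S}$ has finite rank.*

*Proof.* For the first assertion, place $\alpha$ at the end of a long block and $\beta$ at the start of the next, and use (4.7).

For the second, cut $[1,m]$ into two intervals. The *cut rank* of a series is the least number of terms needed to write it as a sum of products of a series on the left interval and a series on the right. It is subadditive and submultiplicative. Every finite submatrix of $(K_v[\alpha\beta])$ occurs across such a cut. So, by (4.7), it suffices to bound the cut ranks of the entries of $\dot W$ and $W^{-1}$, independently of $m$ and of the cut.

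The entries of $\dot W$ have cut rank at most $2N^k$, by the product rule. Let $\mathbf M'$ and $\mathbf M''$ be the products of the $\mathbf M_t$ over the two intervals. Then $W=W'W''+E$, where
$$W'=U^-\mathbf M'U,\qquad W''=U^-\mathbf M''P^LU,\qquad E=U^-\mathbf M'(I-\Pi)\mathbf M''P^LU.$$
Both $W'$ and $W''$ are invertible. Since $(I-\Pi)P^L=0$, every monomial of $E$ uses one of the $L$ sites following the cut. Any product of $L+1$ entries of $E$ is therefore zero, and
$$W^{-1}=\sum_{i=0}^L\left(-W''^{-1}W'^{-1}E\right)^iW''^{-1}W'^{-1}.$$
The entries of $E$ have cut rank at most $N^k$, so this gives the required bound. ∎

**Lemma 4.6.** *There exist $A,C$ and $\eta_0>0$ such that, for all $v$, all $j\ge1$ and every $\eta_0$-noise $G$,*
$$|v|\le C^j\|K_vG\|_{j,Aj}.$$

*Proof.* It suffices to prove $\mathcal V_*=\{0\}$, since the first term of (4.6) can then be absorbed on the left for small $\eta$. Suppose $\mathcal V_*\ne\{0\}$. Call a monomial $T$ *live* if $K_v[T]\ne0$ for some $v\in\mathcal V_*$.

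*Step 1: strings of least density.* We use the standard linear representation of a series of finite Hankel rank (Carlyle and Paz, 1971). Let $\mathcal E$ be the span of the functions $\alpha\mapsto K_v[\alpha\beta]$ on $\mathcal S$, for $v\in\mathcal V_*$ and $\beta\in\mathcal S$. Define operators on $\mathcal E$ by $(\tau_\omega f)(\alpha)=f(\alpha\omega)$, so that $\tau_{\omega\omega'}=\tau_\omega\tau_{\omega'}$. By Lemma 4.5, $D=\dim\mathcal E$ is finite and $\tau_0^L=0$. By Lemma 4.2, there are arbitrarily long strings with $\tau_\omega\ne0$.

We apply Shirshov's height theorem (Shirshov, 1957; see Drensky and Formanek, 2004) in the following form. There is an integer $h=h(N,D)$ such that, modulo the polynomial identities of real $D\times D$ matrices, every word in $N$ letters is a linear combination of words
$$u_1^{n_1}\cdots u_h^{n_h},\qquad1\le l(u_i)\le h,\quad n_i\ge0.$$
The ideal of identities is multihomogeneous, so these words may be taken to contain each letter as often as the original word does.

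If $\tau_\omega\ne0$, one of these words also has a nonzero operator. In that word, $n_i<D$ whenever $\tau_{u_i}$ is nilpotent, so the nilpotent factors have total length at most $h^2D$. In particular, some string of length between $1$ and $h$ has a non-nilpotent operator. Among these strings, choose $u$ with the least proportion $\gamma$ of nonzero symbols. Then $\gamma>0$. Moreover, every $\omega$ with $\tau_\omega\neq0$ has at least $\gamma(l(\omega)-h^2D)$ nonzero symbols.

Call the smallest interval containing the sites of a monomial its *hull*. We have shown that
$$|T|\ge\gamma|I|-C\qquad\text{for every live }T\text{ with hull }I.\tag{4.11}$$

Since $\tau_u^D\ne0$, there exist $\alpha,\beta\in\mathcal S$ such that $\ell(v)=K_v[\alpha u^D\beta]$ is a nonzero functional on $\mathcal V_*$. On the range of $\tau_u^D$, the operator $\tau_u$ is invertible. There, $\tau_u^{-2j}$ is a polynomial in $\tau_u$ of degree less than $D$, with coefficients bounded by $C^j$. Hence
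$$|\ell(v)|\le C^j\max_{0\le i<D}\left|K_v[\alpha u^{2j+D+i}\beta]\right|,\qquad v\in\mathcal V_*.\tag{4.12}$$

*Step 2: counting chains.* Let $S$ be one of the monomials in (4.12). It lies in $[1,Aj]$ for a fixed $A$, and $|S|\ge2j$. Every interval $I$ contains at most $\gamma|I|+C$ sites of $S$. For $T\subseteq S$, call a site of $S\setminus T$ in the hull of $T$ a *hole*. By (4.11), a live $T\subseteq S$ has at most $b$ holes, where $b$ does not depend on $j$.

We claim that there are at most $C^j$ chains $S=T_0\supsetneq T_1\supsetneq\cdots\supsetneq T_l$ of live monomials. Refine such a chain into deletions of single sites. To pass from $T_i$ to $T_{i+1}$, first delete the sites outside the hull of $T_{i+1}$, from the outside inwards, and then delete the others. Finally reduce $T_l$ to one site from the outside inwards. Every set in the refinement has at most $b$ holes.

Read the refinement backwards. There are $|S|$ choices for the first site. Each later site either fills a hole or is among the next $b+1$ sites of $S$ beyond one of the ends. The original chain is a subsequence of the refinement. So there are at most $2^{|S|}|S|(3b+2)^{|S|}$ chains, as claimed.

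*Step 3: removing the noise.* For $v\in\mathcal V_*$ and an $\eta$-noise $G$,
$$K_v[T]=(K_vG)[T]-\sum_{T'\subsetneq T,\ T'\text{ live}}K_v[T']\,G[T\setminus T'].$$
If $S$ is live, iterating this identity expresses $K_v[S]$ as a sum over the chains of Step 2. Otherwise $K_v[S]=0$. In both cases,
$$|K_v[S]|\le C^j\max_{T\subseteq S}\eta^{|S|-|T|}\,|(K_vG)[T]|.$$
When $|T|\ge j$, the coefficient is bounded by $\|K_vG\|_{j,Aj}$. When $|T|<j$, we have $|S|-|T|\ge j$, and the coefficient is bounded by $C^j|v|$ by Lemma 4.1. Together with (4.12), this proves (4.6) for $\ell$ and all $v\in\mathcal V_*$.

For general $v$, let $v_*$ be its orthogonal projection on $\mathcal V_*$. By Lemma 4.1,
$$\|K_{v_*}G\|_{j,Aj}\le\|K_vG\|_{j,Aj}+C^j|v-v_*|,$$
and $|v-v_*|$ satisfies a bound of the form (4.6). Thus $v\mapsto\ell(v_*)$ is controlled. It does not vanish on $\mathcal V_*$, which is a contradiction. ∎

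**Proof of Theorem 3.1.** Let $\mathbf Z,\mathbf Z'$ be the two contaminated processes, and write $d_m=d_m(\mathbf Z,\mathbf Z')$. We take $\varepsilon_0\le\min(\eta_0,1)/2$ and $A\ge k+1$, with $\eta_0$ and $A$ as in Lemma 4.6. Put
$$v=\left(p_{X'}-p_X,\ \frac{\varepsilon-\varepsilon'}{1-\varepsilon}\right),\qquad\delta=|v|.$$
It suffices to bound $\delta$. Contamination changes the probability of a string of length at most $k+1$ by at most $(k+1)\bar\varepsilon$. Since $\mathbf X$ is non-null, it follows that
$$\delta\le C_1(\bar\varepsilon+d_A).\tag{4.13}$$

The series $G=F_Y(\varepsilon s/(1-\varepsilon))$ and $G'=F_{Y'}(\varepsilon's/(1-\varepsilon))$ are $2\bar\varepsilon$-noises. For small $v$, (4.1) gives $F_vG'-FG=\Delta$, where $\Delta$ is $F_{Z'}-F_Z$ evaluated at $s/(1-\varepsilon)$. On $[1,m]$, the coefficients of $\Delta$ are at most $(2N)^md_m$. Rearranging,
$$K_vG'=G-G'+\frac{\Delta-(F_v-F-\dot F)G'}{F}.$$
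Lemmas 4.1 and 4.6 now show, after enlarging $C_1\ge2$, that
$$\delta\le C_1^i\left(\bar\varepsilon^{\,i}+d_{Ai}+\delta^2\right)\quad\text{for all }i\ge1,\text{ provided }C_1\delta\le\tfrac12.\tag{4.14}$$

Require $\varepsilon_0\le1/(8C_1^3)$, and fix $j$. If $C_1\delta>1/2$, then $C_1\bar\varepsilon\le\delta/2$, and (4.13) gives $\delta\le2C_1d_A$. Otherwise, let $i\le j$ be the largest integer with $C_1^i\delta\le1/2$. By (4.14),
$$\delta\le2C_1^i(\bar\varepsilon^{\,i}+d_{Ai}).$$
If $i=j$, we are done. If $i<j$, then $\delta>C_1^{-i-1}/2\ge4C_1^i\bar\varepsilon^{\,i}$, so $\delta\le4C_1^id_{Ai}\le4C_1^jd_{Aj}$. This proves the inequality for a suitable $C$. Finally, decrease $\varepsilon_0$ so that $\varepsilon_0\le C^{-3}$. ∎

**Proof of Corollary 3.2.** Let $j\to\infty$ in Theorem 3.1. For the last assertion, (4.1) gives
$$F_Y(\varepsilon s)=F_Z(s)/F_X((1-\varepsilon)s),\tag{4.15}$$
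which determines the law of $\mathbf Y$ when $\varepsilon>0$. ∎

### 4.2 Proof of Theorem 3.4

Condition on $\mathbf Y=y$. Let $\mathbf Y^{(n)}$ be the sequence $y$ shifted by a uniform random element of $\{0,\ldots,n-m\}$. The conditional mean of $\hat\mu_n(\omega)$ is the probability of $\omega$ under $\mathbf X*_\varepsilon\mathbf Y^{(n)}$.

We use the bounded differences inequality for Markov chains (Paulin, 2015). Suppose that $f$ is a function of $n$ successive states of a chain with mixing time $\tau$, and that $f$ changes by at most $b$ when one state is changed. Then, for an absolute constant $c>0$,
$$\mathbb P(|f-\mathbb Ef|\ge t)\le2\exp\left(-ct^2/(\tau nb^2)\right).$$
The chain $(X_{t-k+1},\ldots,X_t,\xi_t)$ has mixing time bounded in terms of $\mathbf X$ alone. For $\hat\mu_n(\omega)$ we may take $b=m/(n-m+1)$. So the triple $(\mathbf X,\varepsilon,\mathbf Y^{(n)})$ fails to fit the sample with probability at most
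$$2N^{m+1}\exp(-c\log^4n)\le n^{-2}$$
for large $n$, uniformly in $y$ and $\varepsilon$.

When this triple fits, the selected chain has order at most $k$, and the two contaminated processes are within $2t_n$ in $d_m$. Apply Theorem 3.1 with $j=\lceil\log n/(2\log(1/\bar\varepsilon))\rceil$. For large $n$ we have $Aj\le m$ and $\bar\varepsilon^{\,j}\le t_n$. Therefore
$$\|\hat p_n-p_X\|+|\hat\varepsilon_n-\varepsilon|\le3C^jt_n\le3C\,n^{-\frac12+\frac{\log C}{2\log(1/\bar\varepsilon)}}\log^4n,$$
which gives the stated bound for large $n$.

That bound is at most $n^{-1/6}$. For large $n$, probabilities that are equal under $p_X$ therefore agree within $1/\log n$ under $\hat p_n$, and unequal ones do not. Hence $\hat{\mathcal T}_n=\mathcal T_X$.

By the Borel–Cantelli lemma, these conclusions hold almost surely for all large $n$. If $\mathbf Y$ is stationary and ergodic, the finite-dimensional laws of $\mathbf Y^{(n)}$ converge almost surely to those of $\mathbf Y$. On each window $[1,l]$, the law of the fitted contaminated process then converges to that of $\mathbf Z$. When $\varepsilon>0$, (4.15) gives the convergence of the fitted contaminant. ∎

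### 4.3 Proof of Theorem 3.5

Here it is convenient to write the two symbols as $\pm1$ and to use
$$\Phi_Y(s)=\mathbb E\prod_t(1+s_tY_t),\qquad s_t^2=0.$$
Formula (4.1) holds for $\Phi$, with the same proof, and fair coins have $\Phi=1$. Monomials are now finite sets of sites. We need two lemmas. The first uses the usual induction for polymer partition functions, as in Dobrushin (1996).

**Lemma 4.7.** *Let $H$ be a real series with $H[\emptyset]=0$ and $\sum_{S\ni t}2^{|S|}|H[S]|\le\beta\le1$ for every $t$. Then $\exp H=\Phi_Y$ for some process $\mathbf Y$. The relative entropy of $Y_1,\ldots,Y_n$ with respect to fair coins is at most $n\beta^2$.*

*Proof.* On a finite set $\Lambda$, the signed measure represented by $\exp H$ has density
$$D_\Lambda(y)=\sum_{\mathcal F}\prod_{S\in\mathcal F}H[S]\,y^S$$
with respect to fair coins. Here $y^S=\prod_{t\in S}y_t$, and $\mathcal F$ runs over families of disjoint nonempty subsets of $\Lambda$. These measures are consistent and have mass one. For $t\in\Lambda$,
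$$D_\Lambda=D_{\Lambda\setminus t}+\sum_{t\in S\subseteq\Lambda}H[S]\,y^SD_{\Lambda\setminus S}.$$
We claim that $D_\Lambda>0$ and $|D_\Lambda/D_{\Lambda\setminus t}-1|\le\beta/2$. By induction on $|\Lambda|$, we have $D_{\Lambda\setminus S}\le2^{|S|-1}D_{\Lambda\setminus t}$, and the claim follows from the recursion. So the measures are positive, and each conditional law of $Y_t$ given $Y_1,\ldots,Y_{t-1}$ has relative entropy at most $\beta^2/4$. The chain rule completes the proof. ∎

**Lemma 4.8.** *Let $\kappa_\lambda=\log\Phi_{X^\lambda}$. Its coefficients vanish on single sites. If $S$ has diameter $d\ge1$, then $|\kappa_\lambda[S]|\le4(16|\lambda|)^d$ for all complex $|\lambda|\le1/4$.*

*Proof.* Work on the hull $[0,d]$ of $S$, and give each transition its own parameter $\lambda_t$. For complex $s_t$, the polynomial $\mathbb E\prod_t(1+s_tX_t)$ equals $\prod_t(1+s_tm_t)$, where
$$m_0=0,\qquad m_{t+1}=\lambda_t\frac{m_t+s_t}{1+s_tm_t}.$$
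If $|s_t|\le1/2$ and $|\lambda_t|\le1/4$, then $|m_t|\le1/2$. The logarithm of the polynomial is thus bounded by $d+1$, and Cauchy's estimate gives $|\kappa[S]|\le4^{d+1}$.

If one $\lambda_t$ vanishes, the two sides of that transition are independent, so $\kappa[S]=0$. Hence $\kappa_\lambda[S]$ has a zero of order at least $d$ at $\lambda=0$, and the Schwarz lemma gives the bound. The assertion for single sites follows from symmetry. ∎

**Proof of Theorem 3.5.** At most $(d+1)2^d$ sets of diameter $d$ contain a given site. By Lemma 4.8 and Cauchy's estimate, we can choose $\lambda_0$ such that, for $|\lambda|,|\lambda'|\le\lambda_0$,
$$\sum_{S\ni t}4^{|S|}|\kappa_\lambda[S]|\le1,\qquad|(\kappa_\lambda-\kappa_{\lambda'})[S]|\le C|\lambda-\lambda'|\,32^{-\operatorname{diam}S}.$$
Let $r_n$ be the error in the statement of the theorem. Put
$$\lambda'=\lambda+3r_n,\qquad p=1-\varepsilon,\qquad m=\left\lfloor\frac{\log n}{4\log(1/\varepsilon)}\right\rfloor.$$
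Split $\kappa_\lambda-\kappa_{\lambda'}=H_1+H_2$, where $H_1$ contains the sets of diameter less than $m$.

Lemma 4.7 applies to $H_1(ps/\varepsilon)$ for large $n$, with
$$\beta\le Cr_n\varepsilon^{-m}\le Cr_nn^{1/4}\to0.$$
Call the resulting process $\mathbf Y'$, and let $\mathbf Y$ be fair coins. For $\mathbf Z=\mathbf X^\lambda*_\varepsilon\mathbf Y$ and $\mathbf Z'=\mathbf X^{\lambda'}*_\varepsilon\mathbf Y'$, we have
$$\Phi_Z=\exp\kappa_\lambda(ps),\qquad\Phi_{Z'}=\Phi_Z\exp(-H_2(ps)).$$

Lemma 4.7 also applies to $\kappa_\lambda(2ps)$, and to $-H_2(2ps)$ with $\beta\le Cr_n2^{-m}$. Call the resulting processes $\mathbf V$ and $\mathbf V'$. By (4.1), $\mathbf Z$ has the law of $\mathbf V*_{1/2}\mathbf Y$, and $\mathbf Z'$ has the law of $\mathbf V*_{1/2}\mathbf V'$. By data processing, the relative entropy of $n$ symbols of $\mathbf Z'$ with respect to $n$ symbols of $\mathbf Z$ is at most $Cnr_n^24^{-m}$. This tends to zero, because $1/6<(\log2)/4$.

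Let $e_n(\lambda)$ be the supremum in the theorem. It is a maximum over the finitely many strings $Y_1\ldots Y_n$, so it is measurable. No estimate is within $r_n$ of both $\lambda$ and $\lambda'$. Pinsker's inequality therefore gives
$$e_n(\lambda)+e_n(\lambda+3r_n)\ge1-o(1),$$
uniformly on each compact interval $I\subset(-\lambda_0,\lambda_0)$. Integrating and using the reverse Fatou lemma, we obtain $\int_I\limsup_ne_n\ge|I|/2$. Since $I$ is arbitrary, $\limsup_ne_n\ge1/2$ almost everywhere. ∎

### 4.4 Proof of Proposition 3.6

In case 1, let $\mathbf Y$ be i.i.d. uniform. Add a small nonzero vector $q$ of sum zero to the marginal of $\mathbf X$, and subtract $(1-\varepsilon)q/\varepsilon$ from the marginal of $\mathbf Y$. The contaminated law does not change.

In case 2, Lemmas 4.7 and 4.8 give, for small $\lambda$, a process $\mathbf Y'$ with $\Phi_{Y'}=\exp\kappa_\lambda((1-\varepsilon)s/\varepsilon)$. Take fair coins for both $\mathbf X'$ and $\mathbf Y$, and use (4.1).

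In case 3, the density of the chain with respect to i.i.d. uniform symbols is $\prod_t(1+\beta f(x_t)g(x_{t+1}))$. Since $fg=0$, only disjoint pairs of adjacent sites survive when the product is expanded. Thus
$$F_X=F_{\mathrm{unif}}\exp\Big(\beta\sum_t\hat f_t\hat g_{t+1}\Big),\qquad\hat f_t=\tfrac14\sum_af(a)s_{t,a},\quad\hat g_t=\tfrac14\sum_ag(a)s_{t,a}.$$
Let $\mathbf Y$ belong to the same family, with parameter $\gamma$. By (4.1), the contaminated process belongs to it too, with parameter $(1-\varepsilon)^2\beta+\varepsilon^2\gamma$. A small change in $\beta$ can therefore be compensated by a change in $\gamma$. ∎

## 5 Comparisons

For process contamination, Garcia and Moreira (2013) assume that both processes are non-null and have summable continuity rate. In their notation, they bound the difference between the conditional probabilities of $\mathbf Z$ and $\mathbf X$ by
$$\varepsilon\left[2+\frac{4(N-1)\beta_X}{\min(1,\alpha_X\beta_X^*,\alpha_Y)}\right],$$
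and they deduce recovery of the truncated tree. Collet and Galves (2016) obtain bounds of the same order for more general couplings. For a nondegenerate chain and small noise, Theorem 3.1 reduces the ambiguity in the probabilities to $(C\bar\varepsilon)^j$ by using windows of length $Aj$. Its constants do not depend on the contaminant. Theorem 3.4 also recovers the noise level and, when $\varepsilon>0$, the law of a stationary ergodic contaminant.

Lecestre (2023) gives robust estimators for Markovian observations, with risk bounds that contain a term proportional to the contamination rate. In our setting this term disappears, and the contamination affects only the exponent of convergence. The principle that dependence can restore identifiability is known in other models. Gassiat, Le Corff and Lehéricy (2020) use it for a hidden Markov chain with unknown additive noise, and Lacour and Vandekerkhove (2026) for a reference process mixed in time with a poisoning sequence. In those models the unknown noise is an i.i.d. sequence, as it is in Duarte, Ndreca and Prates (2017). Here it may have arbitrary dependence.

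The earlier perturbation bounds remain more general in two respects: they allow unbounded trees, and their constants are explicit. Some restriction on the competing chains is necessary for exact identification, since $\mathbf Z$ is always its own contamination at level zero. We have proved that $\mathbf X$ is the unique explanation of least order with noise at most $\varepsilon_0$, which is what Theorem 3.4 needs. We have not excluded explanations of higher finite order, and we make no claim that the estimator is computationally efficient.

## References

Bourbaki, N. (1989). *Lie Groups and Lie Algebras, Chapters 1–3*. Springer.

Bühlmann, P. and Wyner, A. J. (1999). Variable length Markov chains. *Ann. Statist.* 27.

Carlyle, J. W. and Paz, A. (1971). Realizations by stochastic finite automata. *J. Comput. System Sci.* 5.

Collet, P. and Galves, A. (2016). Blurred stochastic chains. arXiv:1611.00409.

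Collet, P., Galves, A. and Leonardi, F. (2008). Random perturbations of stochastic processes with unbounded variable length memory. *Electron. J. Probab.* 13. arXiv:0707.2796.

Dobrushin, R. L. (1996). Estimates of semi-invariants for the Ising model at low temperatures. *Amer. Math. Soc. Transl. Ser. 2* 177.

Drensky, V. and Formanek, E. (2004). *Polynomial Identity Rings*. Birkhäuser.

Duarte, D., Ndreca, S. and Prates, W. O. (2017). Inference for stochastically contaminated variable length Markov chains. arXiv:1702.06570.

Dumont, T. (2014). Context tree estimation in variable length hidden Markov models. *IEEE Trans. Inform. Theory* 60. arXiv:1109.0392.

Garcia, N. L. and Moreira, L. (2013). Stochastically perturbed chains of variable memory. arXiv:1305.5747.

Gassiat, E., Le Corff, S. and Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *J. Mach. Learn. Res.* 21. arXiv:1902.01070.

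Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

Lacour, C. and Vandekerkhove, P. (2026). Gold standard process Markovian poisoning: a semiparametric approach. arXiv:2601.07503.

Lecestre, A. (2023). Robust estimation for ergodic Markovian processes. arXiv:2307.03666.

Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20.

Rissanen, J. (1983). A universal data compression system. *IEEE Trans. Inform. Theory* 29.

Shirshov, A. I. (1957). On rings with identity relations. *Mat. Sb.* 43.
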